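# More complex questions, simpler exams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bronnikov and Tsakas (2025) call one binary task more complex than another if it is solved less accurately at every reward. We ask whether this order survives when independent tasks are combined into an exam, with attention to all questions chosen at the outset. Among pass/fail rules, it survives exactly when every question that counts must be answered correctly. Under every other such rule, and for every agent with positive intrinsic motivation, making a question more complex can make the exam strictly simpler in the same robust sense. For a class of costs that includes Shannon entropy, this happens at almost every exam graded by such a rule, once motivation is strong enough. Under a mild regularity condition on costs, we determine exactly which increases in difficulty and uncertainty some exam reverses. We also characterize the partial-credit rules that preserve the order for all costs.

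## 1. Introduction

Many tasks whose complexity we want to measure are made of smaller tasks. An exam consists of questions, and an inspection consists of checks. It is usually easier to measure the parts than the whole, so it matters whether comparisons of the parts carry over.

Bronnikov and Tsakas (2025), henceforth BT, propose a demanding way to compare two tasks: one is more complex if a rationally inattentive agent solves it with lower probability whatever the reward. For binary guessing tasks, they show that this order is governed by difficulty and ex ante uncertainty. Their criterion looks well suited to aggregation. Inside an exam, a question is just a task with a particular stake, and the criterion is designed not to depend on the stake. Is an exam made of more complex questions therefore a more complex exam?

We answer this for independent questions, with attention chosen simultaneously, and for every cost function of BT that is continuous and is differentiable in the interior.

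Our first result is a dichotomy for pass/fail exams (Theorem 1). If every question that counts must be answered correctly, the order is preserved. Under any other rule, and for any positive intrinsic motivation, it can be *reversed*: the exam with the more complex questions is passed at least as often at every reward, and more often at some reward. The criterion then gives opposite verdicts on the parts and on the whole.

Reversals do not require specially chosen questions. Take Shannon costs, or any cost in a class defined below, and any pass/fail rule of the second kind. At almost every exam, every sufficiently small increase in the uncertainty of all questions makes the exam strictly simpler for all sufficiently motivated agents (Theorem 2). So ex ante uncertainty, the new channel in BT, changes sign at high stakes. A motivated agent works on some questions and keeps the others as a fallback. When the fallback deteriorates, she more than compensates.

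We then ask which comparisons are safe in every pass/fail exam. Under a mild regularity condition and positive intrinsic motivation, very few are (Theorem 3). Every increase in uncertainty, however small, is reversed by some exam. At the lowest reward, it can even raise the probability of passing from nearly zero to nearly one. An increase in difficulty alone can be reversed if and only if the agent would attend to the original task without being paid.

Finally, we characterize the partial-credit rules that preserve the order for all costs, and give the exact condition for each cost when there are two questions (Proposition 2). We also show that reversals are paid for with effort, and are impossible without intrinsic motivation (Proposition 3).

The closest work is BT, whose model and criterion we use, and who consider one task at a time. Gonçalves (2024) relates complexity to speed and accuracy. Chambers et al. (2026) compare measures of choice difficulty when information is exogenous. Soloviev and Halpern (2020) study an agent who guesses the value of a Boolean formula after a fixed number of noisy tests, and show that she may ignore relevant variables. Dasaratha and He (2026) derive substitution between attention and a peer's guess about a single state, and find no support for it in their experiment.

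The force behind our reversals is familiar. People offset safety improvements by taking less care (Peltzman, 1975). Redundancy invites shirking in teams and can reduce reliability (Sagan, 2004; Varian, 2004; Cheng, 2005). Output can rise with the price of an inferior input (Bear, 1965). Our sufficient condition for preservation applies the lattice argument of Topkis (1978). What appears to be new is that one optimizing agent can reverse the ranking at all rewards simultaneously, together with the exact description of the rules and comparisons for which she can.

Section 2 extends the order to exams and states the dichotomy. Section 3 studies how widespread reversals are. Section 4 relates them to effort. Proofs are in the Appendix.

## 2. The subjective complexity of an exam

We first recall the model of BT. A task $t=(\phi,\kappa)\in[0,1]\times(0,\infty)$ asks the agent to guess a binary state. Its ex ante uncertainty is $\phi$, meaning that an uninformed best guess is wrong with probability $e:=\phi/2$. Its difficulty is $\kappa$. A signal that takes the prior $p$ to a random posterior $q$ costs $\kappa(\mathbb E\,c(q)-c(p))$.

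The function $c:[0,1]\to\mathbb R$ is strictly convex and satisfies $c(q)=c(1-q)$. Throughout, we also assume that it is continuous on $[0,1]$ and differentiable on $(0,1)$.

Success is worth $v$ utils, which we call the stake. As the extrinsic reward varies, $v$ ranges over $[w,\infty)$, where $w\ge0$ is the agent's intrinsic motivation.

On $[0,1/2]$ define $h(\varepsilon):=c(0)-c(\varepsilon)$. This function is strictly increasing and strictly concave, with $h(0)=h'(1/2)=0$. Let $s:=h'(0+)\in(0,\infty]$, and
$$\delta(\lambda):=\arg\max_{\varepsilon\in[0,1/2]}\big(h(\varepsilon)-\lambda\varepsilon\big).$$
Thus $\delta$ is continuous, inverts $h'$ on $[0,s)$, and vanishes on $[s,\infty)$. Moreover,
$$\lambda\delta(\lambda)\le h(\delta(\lambda))\longrightarrow0\quad\text{as }\lambda\to\infty.\tag{1}$$
Facing $t$ alone, the agent errs with probability $\min\{e,\delta(v/\kappa)\}$. Without an extrinsic reward, she acquires information if and only if $\phi>\phi_w(\kappa):=2\delta(w/\kappa)$.

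An **exam** $E$ consists of tasks $t_i=(\phi_i,\kappa_i)$ with independent states, indexed by $i\in M=\{1,\dots,m\}$, and a **grading rule** $\ell:2^M\to[0,1]$. Here $\ell(D)$ is the probability of failing when $D$ is the set of wrong answers. We assume that $\ell$ is nondecreasing, with $\ell(\emptyset)=0$ and $\ell(M)=1$. Passing is worth $v$.

A rule is **pass/fail** if it only takes the values 0 and 1. Question $i$ is **compulsory** if $\ell(\{i\})=1$. A pass/fail rule is **conjunctive** if the agent passes exactly when all compulsory questions are answered correctly. For instance, "at least $k$ right out of $m$" is conjunctive only for $k=m$.

The agent chooses one signal per question at the outset, and pays the sum of their costs. The signals are independent. Since $\ell$ is monotone, it is optimal to give the more likely answer to each question. Her mistakes are then independent, with probabilities $\varepsilon_i=\mathbb E\min\{q_i,1-q_i\}\le e_i$. By Jensen's inequality, the cheapest way to attain $\varepsilon_i$ is to use the posteriors $\varepsilon_i$ and $1-\varepsilon_i$. So the failure probability and the cost are
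$$L(\varepsilon):=\sum_{D\subseteq M}\ell(D)\prod_{i\in D}\varepsilon_i\prod_{i\notin D}(1-\varepsilon_i),\qquad C_E(\varepsilon):=\sum_{i\in M}\kappa_i\big(h(e_i)-h(\varepsilon_i)\big),$$
and she solves
$$\Lambda_E(v):=\min_{0\le\varepsilon_i\le e_i}\big(vL(\varepsilon)+C_E(\varepsilon)\big).\tag{2}$$
We say that she **skips** question $i$ if $\varepsilon_i=e_i$, that is, if she answers it from her prior.

Let $f_E(v)$ be the smallest failure probability among the solutions of (2), and let $F_E(v):=1-f_E(v)$ be her expected accuracy. The tie-breaking matters only at the countably many kinks of the concave function $\Lambda_E$.

**Definition 1.** Exam $E'$ is *subjectively more complex* than $E$, written $E'\succeq_wE$, if $F_{E'}(v)\le F_E(v)$ for all $v\ge w$. The strict part of this order is $\succ_w$. ◁

For $m=1$ this is the order of BT. Write $t'\ge t$ if $\phi'\ge\phi$ and $\kappa'\ge\kappa$. In that case all agents agree that $t'\succeq_wt$, whatever their $c$ and $w$. Write $E'\ge E$ if the exams have the same rule and $t_i'\ge t_i$ for every $i$.

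**Definition 2.** Given $c$ and $w$, a rule *preserves complexity* if $E'\ge E$ implies $E'\succeq_wE$ for all exams with that rule. A pair $E'\ge E$ is a *reversal* if $E\succ_wE'$. ◁

A failure of preservation needs only one reward. A reversal is a statement about all rewards.

**Example 1.** Take Shannon costs, so that $\delta(\lambda)=1/(1+\exp\lambda)$. There are two questions, and one right answer suffices. Let $t_2=(1,1)$, and replace $t_1=(0.4,5)$ by $t_1'=(0.8,6)$. The first question is skipped at every stake in both exams, by Lemma A1(b) below. Hence
$$f_E(v)=\frac{0.2}{1+\exp(0.2v)},\qquad f_{E'}(v)=\frac{0.4}{1+\exp(0.4v)}.$$
The second expression is smaller exactly when $v>5\ln(1+\sqrt2)\approx4.41$. So the pair is a reversal for every $w\ge4.41$. At $v=10$, the more complex question lowers the failure rate from 2.4% to 0.7%. ◁

Nothing like this can happen if right answers are complements.

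**Proposition 1.** *If $\partial_i\partial_jL\le0$ on $[0,1/2]^m$ for all $i\ne j$, then the rule preserves complexity for every $c$ and every $w\ge0$.*

This covers conjunctive rules, as well as the practice of paying for one randomly chosen question. Our first main result says that no other pass/fail rule is safe for any intrinsically motivated agent.

**Theorem 1.** *Fix any $c$ and any $w>0$. The following are equivalent for a pass/fail rule:*

- *(i) It is conjunctive.*
- *(ii) It preserves complexity.*
- *(iii) It admits no reversal.*

The reversal in the proof uses both of BT's dimensions. Offer the agent a familiar but difficult question and an unfamiliar but easy one. She may work on the first, because little remains to be learned about it. Since it is difficult, she stops with a relatively large chance of error. If we make it much more complex, she turns to the easy question. She then pays more in total, but stops with a smaller chance of error.

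**Remark 1.** The hypothesis $t_i'\ge t_i$ in Definition 2 cannot be weakened to $t_i'\succeq_wt_i$, even for conjunctive rules. Take $w>0$ and $\kappa$ with $\delta(w/\kappa)>0$. The tasks $(1,\kappa)$ and $(\phi_w(\kappa),\kappa)$ are equivalent under $\succeq_w$. Now require a right answer both to this task and to a question $(1/2,K)$, with $K$ so large that the latter is skipped at $v=w$. The stake on the first task falls to $3w/4$, where the two versions are no longer solved equally well. ◁

## 3. Properties of complexity reversals

Call $c$ **steep** if $s=\infty$, so that perfect information about an uncertain state is never optimal. Call it **regular** if, for some $\nu\in(0,1)$, the function $\varepsilon^\nu h'(\varepsilon)$ is nondecreasing near zero. Shannon costs and all Tsallis costs of positive index, including the quadratic cost, are regular. Shannon costs and Tsallis costs of index below one are also steep.

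For a pass/fail rule, call $S\subseteq M$ **sufficient** if $\ell(M\setminus S)=0$. Learning all the answers in such a set guarantees a pass, and costs
$$T_S:=\sum_{i\in S}\kappa_ih(e_i).$$
Call the exam **generic** if every $\phi_i$ lies in $(0,1)$ and exactly one sufficient set minimizes $T_S$. For each rule, almost every exam is generic.

**Theorem 2.** *Let $c$ be steep and regular, and let $E$ be a generic exam with a pass/fail rule that is not conjunctive. Form $E'$ in two steps:*

- *(a) Raise every $\phi_i$ by any sufficiently small positive amount.*
- *(b) Given these increases, raise the difficulty of each non-compulsory question by any sufficiently small nonnegative amount.*

*Then there is $\bar w$ such that $F_{E'}(v)>F_E(v)$ for all $v\ge\bar w$. In particular, the pair is a reversal for every $w\ge\bar w$.*

For example, take a generic exam that requires $k<m$ right answers. We can change it so that each question, posed alone, is solved strictly less accurately at every reward. Yet a sufficiently motivated agent passes the new exam strictly more often at every reward.

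To see why, note that at high stakes she works on the cheapest sufficient set and skips the rest. Uncertainty about the questions she works on raises her cost, but does not change where she stops. Uncertainty about the skipped questions makes it more likely that a mistake on a non-compulsory question is fatal. Regularity implies that she reduces such mistakes more than proportionally.

So far we have fixed the rule and varied the questions. We now fix one comparison of tasks and ask whether any exam reverses it.

**Theorem 3.** *Let $c$ be regular, let $w\ge0$, and let $t'=(\phi',\kappa')\ge t=(\phi,\kappa)$. The following are equivalent:*

- *(i) There is a pass/fail exam $E$ with a question $t$ such that replacing this question by $t'$ gives an exam $E'$ with $E\succ_wE'$.*
- *(ii) $w>0$, and either $\phi'>\phi$, or both $\kappa'>\kappa$ and $\phi>\phi_w(\kappa)$.*

*Moreover, if $w>0$ and $\phi'>\phi$, then for every $\zeta>0$ the exam in (i) can be chosen with $F_E(w)<\zeta$ and $F_{E'}(w)>1-\zeta$.*

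The exam in the proof offers two ways to pass. The first goes through the given task and is unreliable. The second is a long list of easy questions that must all be right. Such a list is worth doing almost perfectly or hardly at all, so it acts like a fixed fee for a nearly sure pass. We set the fee so that, at the lowest reward, the agent pays it only after $t$ is replaced by $t'$. Most of the work is to show that no higher reward restores the original ranking.

Finally, we turn to partial credit, where $\ell$ may take intermediate values. Define
$$\sigma(c):=\sup_{0\le\lambda<\lambda'}\frac{\lambda\delta(\lambda)-\lambda'\delta(\lambda')}{\lambda'-\lambda}.$$
This is the fastest rate at which the expected loss from mistakes can fall as the stake rises. By (1), $\sigma(c)\in(0,\infty]$.

**Proposition 2.** *Fix $w\ge0$.*

- *(a) A grading rule preserves complexity for every $c$ if and only if $\partial_i\partial_jL\le0$ on $[0,1/2]^m$ for all $i\neq j$.*
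- *(b) Let $m=2$, and put $\alpha=\ell(\{1\})$, $\beta=\ell(\{2\})$ and $\gamma=1-\alpha-\beta$. The rule preserves complexity for a given $c$ if and only if $\gamma\le0$ or $\min\{\alpha,\beta\}\ge\sigma(c)\gamma$.*

Suppose that exactly one right answer out of two passes with probability $g$. Then complexity is preserved if and only if $g\le(1+\sigma)/(1+2\sigma)$, read as $1/2$ when $\sigma=\infty$. Shannon costs give $\sigma\approx0.0998$ and a threshold of about $0.917$. Quadratic costs give $\sigma=1/2$ and a threshold of $3/4$. Preservation for all costs requires $g\le1/2$.

## 4. Complexity reversals and effort

As in BT, effort is the attention cost that the agent optimally incurs, here $\Lambda_E(v)-vf_E(v)$. Her net value from taking the exam is $v-\Lambda_E(v)$.

**Proposition 3.** *Let $E'\ge E$, for any grading rule and any $c$.*

- *(a) $\Lambda_{E'}(v)\ge\Lambda_E(v)$ for all $v\ge0$.*
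- *(b) If the pair is a reversal for $w$, then $\Lambda_{E'}(w)>\Lambda_E(w)$. Moreover, $E'$ induces weakly more effort at every $v\ge w$, and strictly more at $v=w$.*
- *(c) The pair is not a reversal for $w=0$.*

Part (a) separates two approaches to measurement. Net value, which underlies measures based on willingness to pay to avoid a task (Oprea, 2020), never ranks $E'$ as strictly simpler than $E$. Expected accuracy can do so, even when it is compared at every reward. By part (b), the exam that it then declares simpler is the one on which the agent works harder.

Part (c) shows the role of intrinsic motivation. Since $\Lambda_E(w)=\int_0^wf_E$, a reversal requires $E'$ to be failed more often at some stakes below $w$. These are the stakes that no extrinsic reward can induce. BT show that stronger motivation makes their order more complete. For exams, some of the additional comparisons run opposite to the ranking of the questions.

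**Remark 2.** Our results concern attention that is allocated at the outset. They do not cover an agent who chooses her signal on one question after seeing her signal on another. ◁

## A. Proofs

The function $L$ is affine in each coordinate, with $0\le\partial_iL\le1$ and $L\ge\varepsilon_i\partial_iL$. Optimizing (2) in one coordinate shows that every solution satisfies
$$\varepsilon_i=\min\big\{e_i,\ \delta\big(v\,\partial_iL(\varepsilon)/\kappa_i\big)\big\}.\tag{A.1}$$

The function $\Lambda_E$ is a minimum of affine functions of $v$ over a compact set. So it is concave, and its right derivative is $f_E$ (Milgrom and Segal, 2002). Hence $f_E$ is right-continuous and
$$\Lambda_E(v)=\int_0^vf_E(u)\,du.\tag{A.2}$$

**Lemma A1.** *Let $\varepsilon$ solve (2) at stake $v$.*

- *(a) If $\varepsilon_j<e_j$, then $vL(\varepsilon)+\kappa_j\big(h(e_j)-h(\varepsilon_j)\big)\ge\kappa_je_jh'(e_j)$.*
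- *(b) If the rule is pass/fail and $\kappa_je_jh'(e_j)>T_S$ for some sufficient set $S$, then $j$ is skipped.*
- *(c) Let $E$ be generic, with cheapest sufficient set $S$. As $v\to\infty$, all solutions satisfy $\varepsilon_i\to0$ for $i\in S$, and eventually skip every $j\notin S$.*

**Proof.** (a) By (A.1), $v\partial_jL\ge\kappa_jh'(e_j)$, so $vL\ge\kappa_j\varepsilon_jh'(e_j)$. Concavity gives $h(e_j)-h(\varepsilon_j)\ge(e_j-\varepsilon_j)h'(e_j)$. Combining the two proves the claim.

(b) The left side of (a) is at most $\Lambda_E(v)\le T_S$.

(c) Let $\varepsilon^*$ be a limit point of solutions as $v\to\infty$. Since $vL+C_E\le T_S$, we have $L(\varepsilon^*)=0$ and $C_E(\varepsilon^*)\le T_S$. Put $Z=\{i:\varepsilon_i^*=0\}$. Under $\varepsilon^*$, the set of wrong answers equals $M\setminus Z$ with positive probability, so $Z$ is sufficient.

From $T_Z\le C_E(\varepsilon^*)\le T_S$ we obtain $Z=S$ and $\varepsilon_j^*=e_j$ for $j\notin S$. So all solutions converge to this point, and $vL\le T_S-C_E\to0$. For $j\notin S$, the left side of (a) therefore tends to zero, while the right side is a positive constant. ∎

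**Proof of Proposition 1.** Fix $v$. Let $\varepsilon$ and $\varepsilon'$ be solutions for $E$ and $E'$, with $L(\varepsilon')=f_{E'}(v)$. Their coordinatewise minimum $\varepsilon\wedge\varepsilon'$ is feasible for $E$, and their maximum $\varepsilon\vee\varepsilon'$ is feasible for $E'$. The hypothesis makes $L$ submodular on $[0,1/2]^m$, so
$$L(\varepsilon\wedge\varepsilon')+L(\varepsilon\vee\varepsilon')\le L(\varepsilon)+L(\varepsilon').$$
Since $\kappa_i'\ge\kappa_i$ and $h$ is increasing,
$$C_E(\varepsilon\wedge\varepsilon')+C_{E'}(\varepsilon\vee\varepsilon')\le C_E(\varepsilon)+C_{E'}(\varepsilon').$$
It follows that $\varepsilon\wedge\varepsilon'$ is also a solution for $E$. Hence $f_E(v)\le L(\varepsilon\wedge\varepsilon')\le f_{E'}(v)$. ∎

**Proof of Theorem 1.** (i)⇒(ii): If $V$ is the set of compulsory questions, then $L=1-\prod_{i\in V}(1-\varepsilon_i)$, and Proposition 1 applies.

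(ii)⇒(iii): This is immediate.

(iii)⇒(i): Suppose that the rule is not conjunctive. Then some minimal set $D$ with $\ell(D)=1$ has at least two elements, say 1 and 2. Set $\phi_i=0$ outside $D$. Those questions are always answered correctly and can be deleted, which leaves $L=\prod_{i\in D}\varepsilon_i$. Put $b=4^{1-|D|}$.

Choose $\eta\in(0,1/4)$ with $2h(\eta)<h(1/4)$, and $K>2$ with $Kh'(1/4)/4>h(1/4)$. Define $E$ by
$$t_1=(2\eta,2),\qquad t_2=(1/2,1),\qquad t_j=(1/2,K)\ \text{ for }j\in D\setminus\{1,2\}.$$
Obtain $E'\ge E$ by setting $t_1'=(1/2,K)$. Lemma A1(b), with $S=\{2\}$, shows that every question $(1/2,K)$ is always skipped in both exams. Thus
$$f_{E'}(v)=b\min\{1/4,\delta(bv)\}.$$

Suppose first that $s=\infty$. The unique cheapest sufficient set in $E$ is $\{1\}$. By Lemma A1(c) and (A.1), there is $v_0>0$ such that
$$f_E(v)=b\,\delta(bv/2)>b\,\delta(bv)\ge f_{E'}(v)\quad\text{for all }v\ge v_0.$$

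Suppose next that $s<\infty$, and put $v_0=s/b$. Then $f_{E'}=0$ on $[v_0,\infty)$. If $f_E(v_0)$ were zero, the cheapest profile with $L=0$ would be a solution. That profile has $\varepsilon_1=0$ and skips everything else. But (A.1) would then require $\varepsilon_1=\min\{\eta,\delta(s/2)\}>0$. Hence $f_E(v_0)>0$.

In both cases $E\succ_{v_0}E'$. The solutions of (2) are unchanged when $v$ and all difficulties are multiplied by the same factor. Multiplying all difficulties by $w/v_0$ therefore gives a reversal for $w$. ∎

**Proof of Theorem 2.** Let $S$ be the cheapest sufficient set of $E$. Take the changes small enough that $E'$ is generic with the same cheapest set. Let $V\subseteq S$ be the set of compulsory questions. The set $U:=S\setminus V$ is nonempty, since otherwise the rule would be conjunctive.

For $i\in U$, let $b_i$ be the value of $\partial_iL$ when $\varepsilon_j=0$ on $S$ and $\varepsilon_j=e_j$ off $S$. Define $b_i'$ likewise for $E'$. Then $b_i=\mathbb E\,\ell(\{i\}\cup D)$, where $D\subseteq M\setminus S$ contains each $j$ independently with probability $e_j$.

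The function $D\mapsto\ell(\{i\}\cup D)$ is monotone. It equals 0 at $\emptyset$, because $i$ is not compulsory. It equals 1 at $M\setminus S$, because $S\setminus\{i\}$ is cheaper than $S$ and so is not sufficient. Since every $e_j$ strictly increases, $b_i'>b_i>0$. In step (b), take the increases small enough that
$$\kappa_i'/\kappa_i<(b_i'/b_i)^{1-\nu}\quad\text{for all }i\in U.\tag{A.3}$$

Let $\varepsilon$ and $\varepsilon'$ be any solutions for the two exams, and let $v\to\infty$. Lemma A1(c), steepness and (A.1) give, for $i\in U$,
$$\kappa_ih'(\varepsilon_i)=v\,(b_i+o(1)),\qquad\kappa_i'h'(\varepsilon_i')=v\,(b_i'+o(1)).$$
By (A.3),
$$\frac{h'(\varepsilon_i)}{h'(\varepsilon_i')}\longrightarrow\frac{\kappa_i'b_i}{\kappa_ib_i'}<\Big(\frac{b_i}{b_i'}\Big)^{\nu}<1.$$
So eventually $\varepsilon_i'<\varepsilon_i$, and regularity gives $(\varepsilon_i'/\varepsilon_i)^\nu\le h'(\varepsilon_i)/h'(\varepsilon_i')$. Therefore
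$$\limsup_{v\to\infty}\frac{b_i'\varepsilon_i'}{b_i\varepsilon_i}<1\quad\text{for all }i\in U.\tag{A.4}$$

Write $1-L(\varepsilon)=P(1-R)$, where $P=\prod_{i\in V}(1-\varepsilon_i)$ and $R$ is the failure probability given that all compulsory answers are right. Define $P'$ and $R'$ likewise. For large $v$, the questions outside $S$ are skipped. Then $R$ is a fixed multilinear polynomial in $(\varepsilon_i)_{i\in U}$ without constant term, so
$$R=\sum_{i\in U}(b_i+o(1))\,\varepsilon_i.$$
The analogous expansion holds for $R'$. By (A.4), $R'<R$ for all large $v$.

It remains to compare $P$ and $P'$. The vector $(\varepsilon_i)_{i\in V}$ maximizes
$$v(1-R)\prod_{i\in V}(1-x_i)+\sum_{i\in V}\kappa_ih(x_i),$$
and $(\varepsilon_i')_{i\in V}$ maximizes the same expression with $R'$ in place of $R$. For large $v$, each vector is feasible in the other's problem. Adding the two optimality inequalities gives $(R-R')(P'-P)\ge0$. Hence $P'\ge P$, and $P'(1-R')>P(1-R)$. ∎

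**Proof of Theorem 3.** (i)⇒(ii): By Proposition 3, proved independently below, a reversal requires $w>0$ and $\Lambda_{E'}(w)>\Lambda_E(w)$. In particular, $t'\neq t$. If (ii) fails, then $\phi'=\phi\le\phi_w(\kappa)$. Since $\partial_iL\le1$, (A.1) shows that every solution for $E$ at stake $w$ skips $t$. The same profile has the same cost in $E'$. So $\Lambda_{E'}(w)\le\Lambda_E(w)$, a contradiction.

(ii)⇒(i): We proceed in four steps.

*Step 1: the exam.* For the task $t$ posed alone,
$$\Lambda_t(v)=\int_0^v\min\{e,\delta(u/\kappa)\}\,du.$$
The integrand is continuous, and is weakly larger for $t'$. If $\phi'>\phi$, it is strictly larger at $u=0$. Otherwise (ii) gives some $u\in(0,w)$ with $0<\delta(u/\kappa)<e$, and it is strictly larger there. So there is $z\in(0,1)$ with $\Lambda_t(wz)<\Lambda_{t'}(wz)$. When $\phi'>\phi$, every $z\in(0,1)$ has this property. Choose $T$ with
$$\Gamma:=w(1-z)+\Lambda_t(wz)\ <\ T\ <\ \Gamma':=w(1-z)+\Lambda_{t'}(wz),$$
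and put $\tau=T/h(1/4)$.

The exam has two parts, and is passed if at least one part is entirely right.

- Part I contains $t$ and finitely many auxiliary questions $j$. These satisfy $e_j\in(0,1/2)$, $\prod_j(1-e_j)=z$ and $\kappa_je_jh'(e_j)>T$.
- Part II contains $N$ copies of the task $(1/2,\tau/N)$, where $N$ is chosen below.

Part II is a sufficient set of cost $T$. So $\Lambda_E,\Lambda_{E'}\le T$, and the auxiliary questions are always skipped by Lemma A1(b). Let $x$ be the error probability on the given task, and let $y_1,\dots,y_N$ be those in Part II. Then
$$L=a(x)(1-Q),\qquad a(x):=1-z+zx,\qquad Q:=\prod_i(1-y_i).$$
Note that $\Gamma$ and $\Gamma'$ are the minima over $x$ of $wa(x)$ plus the attention cost on $t$ and $t'$, respectively.

Choose $\eta\in(0,1)$ so small that
$$\Gamma<T-\eta,\qquad T<(1-\eta)\Gamma',\qquad\eta/w<(1-z)(1-\eta).\tag{A.5}$$
If $\phi'>\phi$, then $e<1/2$, and we also require
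$$\delta\Big(\frac{\eta}{(1-z)\kappa'}\Big)>e.\tag{A.6}$$
Put $\delta_N:=\delta\big(w(1-z)\eta N/\tau\big)$. Choose $N$ so large that $\delta_N<1/4$, $\tau h(\delta_N)\le\eta^2$, and $yh'(y)$ is nondecreasing on $(0,\delta_N]$. Regularity permits the last requirement.

*Step 2: solutions that rely on Part II.* Call a solution of either exam, at a stake $v\ge w$, *active* if $Q>\eta$. Take an active solution, and put $\mu=va(x)\ge w(1-z)$ and $\lambda=\mu\eta N/\tau$. The stake on each question of Part II is at least $\mu Q>\mu\eta$. So (A.1) gives $y_i\le\delta(\lambda)\le\delta_N$. Using (1),
$$vL\le\mu N\delta(\lambda)=\frac\tau\eta\,\lambda\delta(\lambda)\le\frac\tau\eta\,h(\delta_N)\le\eta.\tag{A.7}$$
Also, the attention cost on Part II is at least $T-\tau h(\delta_N)\ge T-\eta$.

Since $y_i<1/4$, equation (A.1) reads
$$y_i=\delta\Big(\frac{\mu QN}{\tau(1-y_i)}\Big).$$
For given $\mu$ and $Q$, the right side is nonincreasing in $y_i$. So all the $y_i$ equal a common value $y$. If $y>0$, then $(\tau/N)h'(y)=\mu(1-y)^{N-1}$, and hence
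$$vL=\mu\big(1-(1-y)^N\big)=\frac\tau N\,yh'(y)\sum_{k=0}^{N-1}(1-y)^{-k}=:\Psi(y).\tag{A.8}$$
With $\Psi(0):=0$, the identity $vL=\Psi(y)$ also holds at $y=0$. The function $\Psi$ is nondecreasing on $[0,\delta_N]$.

*Step 3: the lowest stake.* An inactive solution for $E'$ at $v\ge w$ would have objective value at least $(1-\eta)\Gamma'>T$, which is impossible. So all these solutions are active, and (A.7) gives
$$f_{E'}(v)\le\eta/w\quad\text{for all }v\ge w.$$
In $E$, skipping Part II shows that $\Lambda_E(w)\le\Gamma<T-\eta$. So no solution for $E$ at stake $w$ is active.

Every inactive solution has $L\ge(1-z)(1-\eta)>\eta/w$. Thus $f_E(v)>f_{E'}(v)$ at $v=w$, and also at any higher stake where the selected solution for $E$ is inactive.

*Step 4: the remaining stakes.* Suppose that the selected solution $(x,y)$ for $E$ at stake $v$ is active. Let $(x',y')$ be the selected solution for $E'$, with $Q'=(1-y')^N$.

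We claim that $x'\ge x$. If $\phi'>\phi$, then by (A.7) the stake on $t'$ is $vz(1-Q')\le\eta/(1-z)$. So (A.1) and (A.6) give $x'>e\ge x$. If $\phi'=\phi$, the two exams have the same feasible set. Adding their optimality inequalities gives $(\kappa'-\kappa)(h(x')-h(x))\ge0$, which proves the claim.

If $x'=x$, then $y$ and $y'$ solve the same problem on Part II. So $(x',y)$ is also a solution for $E'$, and $f_{E'}(v)\le f_E(v)$.

If $x'>x$, the stake on Part II is strictly larger in $E'$. Adding the optimality inequalities for Part II gives $Q'\ge Q$, that is, $y'\le y$. By (A.8),
$$vf_{E'}(v)=\Psi(y')\le\Psi(y)=vf_E(v).$$
This proves $E\succ_wE'$.

Finally, Step 3 gives $F_E(w)\le z+\eta$ and $F_{E'}(w)\ge1-\eta/w$. When $\phi'>\phi$, we can take first $z$ and then $\eta$ arbitrarily small. ∎

**Proof of Proposition 2.** Fix the error probabilities of questions $j\ge3$, if there are any, at values $e_j\in(0,1/2)$. Then
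$$L=L_0+\alpha\varepsilon_1+\beta\varepsilon_2+\gamma\varepsilon_1\varepsilon_2$$
with $\alpha,\beta\ge0$. For $m=2$, these are the coefficients in the statement. Suppose that $\gamma>0$ and $v>0$. Put $\lambda(x)=v(\beta+\gamma x)/\kappa_2$, and
$$\chi(x):=\alpha x+(\beta+\gamma x)\,\delta(\lambda(x))=-\frac{\alpha\beta}\gamma+\frac{\kappa_2}v\,G(\lambda(x)),$$
where $G(\lambda):=\alpha\lambda/\gamma+\lambda\delta(\lambda)$. The continuous function $G$ is nondecreasing if and only if $\alpha\ge\sigma(c)\gamma$.

*Necessity.* Suppose that $\gamma>0$ and $\alpha<\sigma(c)\gamma$. Then $G(\lambda')<G(\lambda)$ for some $0<\lambda<\lambda'$. By subdividing this interval, we may assume that
$$\lambda'/\lambda<(\beta+\gamma/2)/(\beta+\gamma/4).$$
Fix $v>w$, and set $e_1=1/4$ and $e_2=1/2$. Choose $\kappa_2$ so that $\lambda(e_1)=\lambda$, and then $e_1'\in(1/4,1/2)$ so that $\lambda(e_1')=\lambda'$. Let $E'$ differ from $E$ only in having $e_1'$ in place of $e_1$.

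Take all other difficulties so large that, by (A.1), every question except 2 is skipped at stake $v$ in both exams. Then
$$f_{E'}(v)=L_0+\chi(e_1')<L_0+\chi(e_1)=f_E(v),$$
so complexity is not preserved. By symmetry between the two questions, this proves necessity in (b).

For (a), suppose that $\partial_1\partial_2L>0$ somewhere in $[0,1/2]^m$. By continuity, we can choose the $e_j\in(0,1/2)$ so that $\gamma>0$. Take $c(q)=|q-1/2|^r$ with $r>1$. For $0<\lambda<s$,
$$\frac{d}{d\lambda}\big(\lambda\delta(\lambda)\big)=\delta(\lambda)-\frac{1/2-\delta(\lambda)}{r-1}.$$
Hence $\sigma(c)=1/(2(r-1))$, which exceeds $\alpha/\gamma$ when $r$ is close to 1.

*Sufficiency.* Proposition 1 covers (a), as well as (b) when $\gamma\le0$. So let $m=2$, $\gamma>0$ and $\min\{\alpha,\beta\}\ge\sigma(c)\gamma$. It suffices to change one question at a time, say question 1. The case $v=0$ is trivial.

For $v>0$, (A.1) shows that any solution of either exam has failure probability
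$$\min\big\{\alpha\varepsilon_1+(\beta+\gamma\varepsilon_1)e_2,\ \chi(\varepsilon_1)\big\},$$
which is nondecreasing in $\varepsilon_1$. Let $\varepsilon'$ be the selected solution for $E'$. It is enough to find a solution for $E$ whose first coordinate is at most $\varepsilon_1'$.

Let $\varepsilon$ be any solution for $E$, and suppose that $\varepsilon_1>\varepsilon_1'$. Then $\varepsilon'$ is feasible for $E$. It is at least as good as $\varepsilon$ in $E'$, and lowering $\kappa_1'$ to $\kappa_1$ only favors the profile with the smaller first coordinate. So $\varepsilon'$ is itself a solution for $E$. ∎

**Proof of Proposition 3.** (a) Given a solution $\varepsilon'$ for $E'$, put $\varepsilon_i=\min\{\varepsilon_i',e_i\}$. Then $L(\varepsilon)\le L(\varepsilon')$, and
$$\kappa_i\big(h(e_i)-h(\varepsilon_i)\big)=\kappa_i\max\{h(e_i)-h(\varepsilon_i'),0\}\le\kappa_i'\big(h(e_i')-h(\varepsilon_i')\big).$$

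(b) Put $\Delta=\Lambda_{E'}-\Lambda_E$, which is nonnegative by (a). In a reversal, $f_{E'}\le f_E$ on $[w,\infty)$. By right-continuity, the inequality is strict on some interval. So (A.2) gives $\Delta(w)>\Delta(v)\ge0$ for large $v$. The difference in effort is
$$\Delta(v)+v\big(f_E(v)-f_{E'}(v)\big),$$
which is nonnegative for $v\ge w$ and positive at $v=w$.

(c) This follows from (b), since $\Delta(0)=0$. ∎
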